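# The Exact Ratio of the Greedy Heuristic for Symmetric Congestion Problems with Polynomial Costs

Claude

*Autonomous unpublished manuscript*

Suppose that $k$ identical users must each choose a set of resources from a common family, such as the spanning trees of a graph, and that a resource with $i$ users costs $W_e(i)$. The greedy heuristic serves the users one at a time, each at minimum incremental cost. Werneck and Setubal proposed it for spanning trees and asked whether it is an approximation algorithm. We determine its worst-case ratio $\rho_p$ over all families when the costs are polynomials of degree $p$ with nonnegative coefficients. For quadratic costs $\rho_2=\frac92(e^2/3)^{1/3}-\frac72=2.577\ldots$, against $17/3$ for users with different families. In general $\rho_p^{1/p}\sim p/\ln p$, against $\Theta(p)$. With ties broken adversarially, the bound is tight for matroid bases and, for integer $p$, for source–sink paths and directed spanning trees. For undirected spanning trees with costs $w(e)i^p$, the ratio lies between $2.516$ and $2.578$ when $p=2$, and its $p$-th root is asymptotic to $p/\ln p$. Finally, for a convex $f$ with $f(0)=0<f(1)$, costs $w(e)f(i)$ give a bounded ratio if and only if $f(2i)=O(f(i))$.

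## 1. INTRODUCTION

This paper concerns *symmetric congestion problems*. An instance consists of a finite set $E$ of resources, a family $\mathcal S$ of nonempty subsets of $E$ called *strategies*, a number $k$ of users, and an *aggregate cost* $W_e$ for each resource, with $W_e(0)=0$. The task is the following:

> Choose $T_1,\dots,T_k\in\mathcal S$, repetitions allowed, so as to minimize $\sum_{e\in E}W_e(x_e)$, where the *load* $x_e$ is the number of chosen strategies that contain $e$.

When $\mathcal S$ is the family of spanning trees of a graph, this is the kMSTc problem of Werneck and Setubal [2000]. When $\mathcal S$ is the family of paths from a source to a sink, it is a routing problem.

Let $c(e,i)=W_e(i)-W_e(i-1)$ be the *incremental cost* of the $i$-th use of $e$. All costs in this paper are *weakly convex*, meaning that $c(e,i)$ is nondecreasing in $i$. The *greedy heuristic* starts with zero loads and performs $k$ steps. In each step it adds a strategy $T$ that minimizes $\sum_{e\in T}c(e,x_e+1)$. A *run* is any sequence of choices that obeys this rule, and its *quality* is its cost divided by the optimal cost OPT. We assume $\mathrm{OPT}>0$. The *ratio* of the heuristic on a class of instances is the supremum of the quality over all instances in the class, all $k$, and all runs.

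For spanning trees this is Heuristic A of Werneck and Setubal. Their Heuristic B, with a fixed order of forests, also returns the trees of a run. Indeed, its $t$-th forest is the one that Kruskal's algorithm builds from the edge copies left by the earlier forests (compare their Theorem 4). They tested two penalty functions. The first, $\Gamma$, gives $W_e(i)=w(e)i^2$. The second, $\Phi$, is described in Section 4.2. All qualities they observed were within 3.2% of optimal, and they asked three questions. Do the heuristics have a guarantee? How do they behave for other penalties? To which other congestion problems does the method apply?

The closest earlier work allows each user a different family. Awerbuch et al. [1995] showed that greedy load balancing has ratio $\Theta(p)$ in the $L_p$ norm, that is, $\Theta(p)^p$ for the sum of $p$-th powers. Caragiannis [2008] found the exact value for weighted users. For unweighted users and quadratic costs, Suri et al. [2007] proved the bound $17/3$, and Caragiannis et al. [2011] proved that it is tight. These analyses extend to arbitrary strategies (see Bilò and Vinci [2022]), so a guarantee of $17/3$ for $\Gamma$ is implicit in them. Their lower bounds rely on the users being different.

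For Nash equilibria, identical users bring no improvement in the worst case. With quadratic aggregate costs the price of anarchy is $5/2$ with or without symmetry [Christodoulou and Koutsoupias 2005], even for paths [Correa et al. 2019] and spanning trees [Fokkema et al. 2024]. A separate line of work studies the convergence of greedy tree packing as $k$ grows [Thorup 2007; Harb et al. 2023; Arkhipov and Kolmogorov 2025]. To our knowledge, the ratio of the greedy heuristic for identical users has not been determined before, even for quadratic costs.

For real $p>1$, say that the costs have *degree $p$* if each $W_e$ is a nonnegative combination of powers $i^r$ with $1\le r\le p$. Let $\psi_p$ be the piecewise linear function on $[0,\infty)$ with vertices
$$\bigl(i^p,\ (i+1)^p-i^p\bigr),\qquad i=0,1,2,\dots$$
Define $\rho_p$ by
$$\int_0^{\rho_p}\frac{dy}{\psi_p(y)}=1. \tag{1}$$

Our main result is that the ratio for costs of degree $p$ is exactly $\rho_p$. Section 2 proves the upper bound. Section 3 proves that it is tight for matroids, adapts the construction to graphs, and shows that paths can imitate any other family. Section 4 treats other penalty functions and large $k$. Table 1 collects the bounds. For undirected spanning trees we do not obtain the exact constant; for $\Gamma$ the two bounds differ by less than 2.5%.

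Table 1. Ratio of the greedy heuristic for identical users.

| strategies | costs | lower bound | upper bound |
|---|---|---|---|
| arbitrary | degree $p$ | $\rho_p$ | $\rho_p$ |
| bases of a matroid | $w(e)i^p$ | $\rho_p$ | $\rho_p$ |
| paths; directed spanning trees | integer degree $p$ | $\rho_p$ | $\rho_p$ |
| spanning trees | $\Gamma$ | $2.516$ | $\rho_2<2.578$ |
| spanning trees | $w(e)i^p$ | $((1-o(1))p/\ln p)^p$ | $\rho_p=((1+o(1))p/\ln p)^p$ |

## 2. AN UPPER BOUND

### 2.1 Averaging over an Optimal Solution

Symmetry is used in one place: at every step, all $k$ strategies of an optimal solution are available to the heuristic. Averaging over them is the usual first step in analyses of the Frank–Wolfe method. Let $o_e$ be the loads of an optimal solution, and write $W(x)=\sum_eW_e(x_e)$.

**LEMMA 1.** *Let $\psi$ be positive and nondecreasing. Suppose that every load vector $x$ satisfies*
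$$\sum_e o_e\,c(e,x_e+1)\le \mathrm{OPT}\cdot\psi\bigl(W(x)/\mathrm{OPT}\bigr). \tag{2}$$
*Then the quality $\rho$ of every run satisfies $\int_0^\rho dy/\psi(y)\le1$.*

PROOF. Let $y_t$ be the cost after $t$ steps, divided by OPT. The left side of (2) is the sum of the incremental costs of the $k$ optimal strategies. The strategy chosen next costs no more than their average, so $y_{t+1}-y_t\le\psi(y_t)/k$. Since $\psi$ is nondecreasing, the integral of $1/\psi$ over $[y_t,y_{t+1}]$ is at most $1/k$. Now sum over $t$. □

### 2.2 The Constant $\rho_p$

Put
$$d_i=i^p-(i-1)^p,\qquad q_i=\frac{d_{i+1}}{d_i},\qquad \tau_i=\frac{\ln q_i}{q_i-1}.$$
The $i$-th piece of $\psi_p$ has slope $q_i-1>0$. For $0\le\xi\le1$ we have
$$\int_0^{(i-1)^p+\xi d_i}\frac{dy}{\psi_p(y)}=\tau_1+\dots+\tau_{i-1}+\int_0^\xi\frac{dz}{1+(q_i-1)z}. \tag{3}$$
Let $I$ be the least index with $\tau_1+\dots+\tau_I>1$. It exists because $\tau_i\to1$. With $\sigma=1-\tau_1-\dots-\tau_{I-1}$, equations (1) and (3) give
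$$\rho_p=(I-1)^p+d_I\,\frac{e^{(q_I-1)\sigma}-1}{q_I-1}.$$
For $p=2$ we have $q_1=3$, $q_2=5/3$, $I=2$ and $\sigma=1-\frac12\ln3$. This gives the value stated in the abstract. Similarly $\rho_3\approx9.85$ and $\rho_4\approx49.03$.

Write $d_i$ and $d_{i+1}$ as integrals of $pz^{p-1}$ and $p(z+1)^{p-1}$ over $[i-1,i]$. Comparing the integrands gives
$$\Bigl(1+\frac1i\Bigr)^{p-1}\le q_i\le\Bigl(1+\frac1{i-1}\Bigr)^{p-1}, \tag{4}$$
where the upper bound is for $i\ge2$. Fix $\varepsilon>0$. If $i-1\ge(1+\varepsilon)p/\ln p$, then $\tau_i\ge1/q_i\ge p^{-1/(1+\varepsilon)}$. Hence $I\le(1+\varepsilon)p/\ln p+p^{1/(1+\varepsilon)}+3$. As $p\to\infty$ we therefore have
$$\rho_p^{1/p}\le I\le(1+o(1))\,p/\ln p. \tag{5}$$

### 2.3 An Inequality for One Resource

As in the analyses cited in the introduction, we verify (2) one resource at a time. Here we need a whole family of linear inequalities, one for each piece of $\psi_p$.

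For $r\ge1$ let $g_r(z)=(z+1)^r-z^r$. This function is log-concave on $[0,\infty)$. To see this, put $b=z+1$ with $z>0$. Since $b^rz^{r-2}+z^rb^{r-2}\ge2(bz)^{r-1}$,
$$g_rg_r''=r(r-1)(b^r-z^r)(b^{r-2}-z^{r-2})\le r(r-1)(b^{r-1}-z^{r-1})^2\le(g_r')^2 .$$
Thus $g_r(z+1)/g_r(z)$ is nonincreasing in $z$. In particular $\psi_r$, defined like $\psi_p$, is concave and nondecreasing.

**LEMMA 2.** *For $1\le r\le p$ and integers $x\ge0$ and $o\ge1$,*
$$o\,\bigl((x+1)^r-x^r\bigr)\le o^r\,\psi_p(x^r/o^r).$$

PROOF. We first prove the inequality with $\psi_r$ in place of $\psi_p$. Write $y=x/o=i+\theta$, where $i$ is an integer and $0\le\theta<1$. Let $q=g_r(i+1)/g_r(i)$. The left side equals $o^rD$, where $D$ is the slope of the chord of $z^r$ over $[y,y+1/o]$.

Since $\theta$ is a multiple of $1/o$, we have $1/o\le1-\theta$. By convexity,
$$(1-\theta)D\le(i+1)^r-y^r.$$
If $\theta>0$, then also $1/o\le\theta$. Convexity and the inequality $i/\theta\ge i$ give
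$$\theta D\le(y+\theta)^r-y^r=\theta^rg_r(i/\theta+1)\le q\,\theta^rg_r(i/\theta)=q\,(y^r-i^r).$$
The bound $\theta D\le q(y^r-i^r)$ is trivial if $\theta=0$. Adding the two bounds,
$$D\le g_r(i)+(q-1)(y^r-i^r)=\psi_r(y^r).$$

It remains to show that $\psi_r\le\psi_p$. As $\psi_p$ is concave, it suffices to check the vertices of $\psi_r$. Both functions equal 1 at 0. Concavity also makes $\psi_p(y)/y$ nonincreasing. So for each integer $j\ge1$,
$$\frac{\psi_p(j^r)}{j^r}\ge\frac{\psi_p(j^p)}{j^p}=\Bigl(1+\frac1j\Bigr)^p-1\ge\Bigl(1+\frac1j\Bigr)^r-1=\frac{\psi_r(j^r)}{j^r}.\qquad\square$$

Now let the costs have degree $p$, and fix a load vector $x$. Let $\alpha+\beta y$ be the line that extends a piece of $\psi_p$ containing the argument $W(x)/\mathrm{OPT}$. This line lies on or above $\psi_p$, and $\beta\ge0$. By Lemma 2,
$$o_e\bigl((x_e+1)^r-x_e^r\bigr)\le\alpha\, o_e^r+\beta\, x_e^r\qquad(1\le r\le p).$$
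This also holds when $o_e=0$. Multiply by the coefficient of $i^r$ in $W_e$, and sum over $r$ and $e$. The right side becomes $\alpha\,\mathrm{OPT}+\beta\,W(x)$, so (2) holds with $\psi=\psi_p$. Lemma 1 now yields the first half of the main result.

**THEOREM 1.** *In a symmetric congestion problem with costs of degree $p$, every run of the greedy heuristic has quality at most $\rho_p$.*

The same proof applies when each step finds only a $\gamma$-approximately cheapest strategy, as one would for Steiner trees. The right side of (1) is then replaced by $\gamma$.

## 3. LOWER BOUNDS

The proof of Theorem 1 suggests what a worst instance should look like. The optimum should use each resource once. The heuristic should work in *phases*, raising all loads from $i-1$ to $i$ in phase $i$, and that phase should take only about $\tau_ik$ steps.

We arrange this with many layers of geometrically increasing weights, all layers having the same total weight. Layered instances are a standard device for users with different families [Caragiannis et al. 2011]. The difficulty here is that a strategy meant for one user is available to all the others.

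### 3.1 Matroids

Fix $p>1$, an integer $N\ge2$, and rationals $Q_i$ with $1<Q_i<q_i$ for $1\le i\le I$. For $1\le j\le N$ let
$$\delta_{ij}=\frac1{(N-j)+Q_i(j-1)}.$$
Choose $k$ so that every $k\delta_{ij}$ is an integer. Divide the steps into consecutive *batches* $(1,1),\dots,(1,N),(2,1),\dots$, where batch $(i,j)$ has $k\delta_{ij}$ steps. This batch belongs to phase $i$, and its *number* is $(i-1)N+j$.

The sum $\delta_{i1}+\dots+\delta_{ij}$ differs by $O(1/N)$ from $\int_0^{j/N}dz/(1+(Q_i-1)z)$. Let $(i^*,j^*)$ be the last batch completed within $k$ steps. By (1) and (3),
$$(i^*-1)^p+\frac{j^*}N\,d_{i^*}\longrightarrow\rho_p\qquad\text{as }N\to\infty\text{ and all }Q_i\to q_i. \tag{6}$$

3.1.1 *Slots and Elements.* Let $H$ be a large integer. A *height* is a vector $h\in\{0,\dots,H\}^I$, and its weight is $w(h)=\prod_iQ_i^{h_i}$. A *label* is a vector $a\in\{1,\dots,N\}^I$. For each pair $(h,a)$ create $Z/w(h)$ *slots*, where $Z$ is chosen to make all these numbers integers.

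Each slot *owns* $k$ elements, which inherit its height, weight and label. An element of weight $w$ has cost $wi^p$. The elements of each pair $(h,a)$ thus have the same total weight $kZ$. Let $\Omega$ be the total weight of all elements.

3.1.2 *Groups.* Consider a batch $(i,j)$ and a pair $(h,a)$ with $a_i=j$. We split the elements of this pair into *groups* of size $k\delta_{ij}$. We send one group to each slot whose label $a'$ agrees with $a$ outside coordinate $i$ and which is of one of the following two kinds:

- It has height $h$, and $a_i'>j$. We call such a group *level*.
- Its height is $h$ with coordinate $i$ lowered by one, and $a_i'<j$. We call such a group *descending*.

If $h_i\ge1$, the number of these slots is
$$\frac Z{w(h)}\bigl((N-j)+Q_i(j-1)\bigr)=\frac Z{w(h)\,\delta_{ij}},$$
so the groups use up the elements exactly. If $h_i=0$, the elements meant for descending groups are not sent anywhere. Each slot receives at most one group per batch.

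Let $E(s)$ consist of the elements that slot $s$ owns or receives. We take the transversal matroid in which a set is independent if its elements can be matched to distinct slots $s$, each element lying in the corresponding $E(s)$. Choosing one owned element from every slot gives a base. The elements therefore split into $k$ disjoint bases, and $\mathrm{OPT}\le\Omega$.

3.1.3 *The Run.* In each step of phase $i$, sort the elements by current incremental cost, breaking ties in favor of a smaller $i$-th label coordinate. Select a base by the matroid greedy algorithm in that order. This is a cheapest base.

For every slot $s$, *the first element of $E(s)$ in this order is selected.* Indeed, no earlier element can be matched to $s$, so $s$ is still free.

**LEMMA 3.** *Let batch $(i,j)$ have number $b$. At the end of this batch, every element with $a_i=j$ whose height coordinates are all at least $b$ has load at least $i$.*

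PROOF. We use induction on $b$. Such an element belongs to a group $X$ of this batch, sent to a slot $s$. Let $s$ have weight $w$ and label $a'$. The elements of $X$ have a common weight $w_X$, which is $w$ if $X$ is level and $Q_iw$ if $X$ is descending.

Every element of $E(s)$ has weight at least $w$, and its height coordinates are at least $b-1$. By induction, throughout the batch it has load at least $i-1$. If its $i$-th label coordinate is less than $j$, it has load at least $i$.

Suppose that some $e\in X$ still has load $i-1$. Its incremental cost is $w_Xd_i$, which is less than $wd_{i+1}$ because $Q_i<q_i$. We claim that $e$ precedes every $e'\in E(s)\setminus X$. Let $j'$ be the $i$-th label coordinate of $e'$. If $e'$ is owned by $s$ or was received for another phase, then $j'=a_i'$. Otherwise $e'$ was received for batch $(i,j')$. In both cases $j'\ne j$.

- If $j'<j$, then $e'$ costs at least $wd_{i+1}$, which is more than $e$ costs.
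- If $j'>j$, then $e'$ has weight at least $w_X$. This is clear when $X$ is level. When $X$ is descending, we have $j'>j>a_i'$, so $e'$ belongs to a descending group of batch $(i,j')$ and has weight $Q_iw$. Hence $e'$ costs at least as much as $e$, and it loses any tie.

This proves the claim. As long as $X$ has an element of load $i-1$, such an element is first in $E(s)$ and is selected. The batch has $|X|$ steps, so at its end all of $X$ has load at least $i$. □

The elements whose height coordinates are all at least $IN$ carry a fraction $(1-IN/(H+1))^I$ of the weight $\Omega$. By Lemma 3 they all finish with load at least $i^*-1$. A fraction $j^*/N$ of them, by weight, finish with load at least $i^*$. Letting $H\to\infty$ and using (6), we obtain the second half of the main result.

**THEOREM 2.** *For every real $p>1$, the ratio of the greedy heuristic on bases of transversal matroids with costs $w(e)i^p$ is exactly $\rho_p$.*

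### 3.2 Spanning Trees

An element of the matroid above may be sent to a different slot in each phase, whereas an edge has only two ends. For graphs we therefore reuse the same groups in every phase.

Let heights $h\in\{0,\dots,H\}$ and labels $a\in\{1,\dots,N\}$ be scalars. Use a single rational $Q>1$, so that $w(h)=Q^h$ and $\delta_{ij}=\delta_j$ does not depend on $i$. Form the groups as for the first phase. The vertices of the graph are the slots and one extra vertex, the *root*. Each element becomes an edge from its owner to the slot that receives it, or to the root if it is not sent. Then $E(s)$ is the set of edges incident to $s$.

An owned edge leads to the root, to a smaller height, or to a larger label at the same height. Hence choosing one owned edge per slot gives a spanning tree, and again $\mathrm{OPT}\le\Omega$.

Kruskal's algorithm selects the first edge at every vertex. The proof of Lemma 3 therefore applies, with the single label in place of its $i$-th coordinate, to all phases $i$ with $Q<q_i$.

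Here we can also dispense with adversarial ties. Multiply the weight of each edge of label $j$ by $1+\varepsilon j$. For small $\varepsilon>0$ this preserves the strict inequalities in Lemma 3 and turns its ties into strict inequalities in the required direction. Every minimum spanning tree contains a cheapest edge at each vertex, so the lemma then holds for *every* run. The effect on the bounds vanishes as $\varepsilon\to0$, and we omit it below.

Parallel edges can be removed by subdividing each edge and giving one half weight zero.

**THEOREM 3.** *For undirected spanning trees, under any tie-breaking rule:*

*(a) with costs $w(e)i^p$, the ratio is at least $(\lfloor(p-1)/\ln p\rfloor-1)^p$;*

*(b) with penalty function $\Gamma$, the ratio is greater than $2.516$.*

PROOF. (a) Let $J=\lfloor(p-1)/\ln p\rfloor-1$, and assume $J\ge1$. By (4), every $i\le J$ satisfies $q_i>e^{(p-1)/(i+1)}\ge p$. Take $Q$ close to $p$ and $N$ large. Each phase then takes close to a fraction $\ln p/(p-1)$ of the $k$ steps, so $J$ phases are completed. By Lemma 3, every edge of height at least $JN$ reaches load at least $J$. Let $H\to\infty$.

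(b) Take $5/3<Q<3$. Lemma 3 applies to the first phase. In the second phase its conclusion still holds for the edges of level groups, by the same induction. Indeed, suppose that $s$ receives a level group of label $j$. Every edge at $s$ with label less than $j$ then belongs to an earlier level group, and so has load at least 2. The remaining edges at $s$ outside the group have a larger label, no smaller weight, and load at least 1.

Among the edges with a given height and label $j$, a fraction $(N-j)\delta_j$ lie in level groups. Choosing $Z$ suitably, we let these be exactly the edges owned by the same fraction of the slots. Call those slots *flat*.

Consider only slots and edges of height at least $2N$. Let $\Omega'$ be the weight of these edges. The slots then have total weight $\Omega'/k$. The first phase costs at least $\Omega'$.

In a later step, assign to each slot the first edge on its tree path to the root. This shows that the step costs at least the sum, over the slots, of the smallest incremental cost in $E(s)$. For a slot of weight $w$ this smallest cost is at least $3w$.

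For a flat slot of label $j$, it is at least $5w$ once batch $(2,j)$ has ended. At that point the slot's own edges and the level groups it receives have load at least 2. The descending groups it receives cost at least $3Qw>5w$.

Let $H\to\infty$, and then let $N\to\infty$ and $Q\to3$. Measure time in units of $k$ steps. The time left after the first phase tends to $\sigma=1-\frac12\ln3$, which is less than the length of a phase. At time $u$ into the second phase, the current batch has $j/N\to(e^{2u}-1)/2$. The flat slots with labels up to $j$ carry a fraction $\sum_{l\le j}(1-l/N)\delta_l$ of the slot weight. This fraction tends to
$$F(u)=\int_0^u\Bigl(1-\frac{e^{2z}-1}2\Bigr)dz=\frac{3u}2-\frac{e^{2u}-1}4 .$$
The ratio is therefore at least
$$1+3\sigma+2\int_0^\sigma F(u)\,du=\frac54+\frac{7\sigma}2+\frac{3\sigma^2}2-\frac{e^2}{12}=2.5163\ldots\qquad\square$$

Part (a), Theorem 1 and (5) have the following consequence.

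**COROLLARY 1.** *As $p\to\infty$, both $\rho_p^{1/p}$ and the $p$-th root of the ratio for spanning trees with costs $w(e)i^p$ are $(1+o(1))\,p/\ln p$.*

### 3.3 Paths Can Imitate Any Family

We now convert an arbitrary instance into a routing instance. Cost-free connecting arcs were used for a similar purpose, for equilibria, by Correa et al. [2019]. Our vertices are vectors that record one shortest-path potential for each step of the given run.

**THEOREM 4.** *Consider a symmetric congestion problem with weakly convex integer costs, defined for all loads and with $W_e(1)>0$, and a run of quality $\rho$. For every $\varepsilon>0$ there is an instance on the source–sink paths of a digraph that has a run of quality at least $\rho-\varepsilon$. Each arc cost is zero, a positive multiple of $i^2$, or a shift $W_e(i+r)-W_e(r)$ with integer $r\ge0$.*

PROOF. Let $T_1,\dots,T_k$ be the run and $O_1,\dots,O_k$ an optimal solution. Let $v(e)\in\mathbb Z^k$ list the incremental costs of $e$ just before steps $1,\dots,k$. Put $v(S)=\sum_{e\in S}v(e)$, and define $u\in\mathbb Z^k$ by $u_t=v_t(T_t)$. By the greedy rule, $v(S)\ge u$ coordinatewise for every strategy $S$.

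Let $D=\|v(E)\|_\infty$, take large integers $H$ and $\Lambda$, and set
$$Y_t=\{y\in\mathbb Z^k:\|y\|_\infty\le H+tD\},\qquad 0\le t\le k+1 .$$

*Routes.* Fix an order on $E$. An *$e$-move* goes from a point $z$ to $z+v(e)$. An *$S$-lap* from $z$ makes one $e$-move for each $e\in S$, in order. It then follows a cost-free arc from $z+v(S)$ to $z+u$, unless these points coincide. An *$S$-route* from $y$ consists of $\Lambda$ consecutive laps and ends at $y+\Lambda u$. For each $1\le t\le k$ and each $y\in Y_t$, we take one $T_t$-route and one $O_t$-route from $y$.

Let $\nu_t(z)$ be the number of $\lambda\in\{0,\dots,\Lambda-1\}$ with $z-\lambda u\in Y_t$. Then $\sum_z\nu_t(z)=\Lambda|Y_t|$. For $e\in T_t$, let $n_t(z,e)$ be the number of $e$-moves from $z$ made by the $T_t$-routes. This number equals $\nu_t(z-z')$, where $z'\in[0,D]^k$ is the offset of that move within a lap. Hence, if $t<t'$ and $e\in T_t\cap T_{t'}$,
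$$n_t(z,e)\le n_{t'}(z,e). \tag{7}$$
For the same reason, $n_t(z,e)$ lies between $\nu_0(z)$ and $\nu_{k+1}(z)$. So does the corresponding count for the $O_t$-routes when $e\in O_t$.

*Arcs.* For each $z$ and $e$, create $\nu_{k+1}(z)$ numbered parallel *$e$-arcs* from $z$ to $z+v(e)$. The $T_t$-routes use the first $n_t(z,e)$ of them, once each. The $O_t$-routes likewise use an initial segment, once each.

By (7), the indices $t$ whose $T_t$-routes use a given $e$-arc form a final segment of $\{t:e\in T_t\}$. If this segment omits the first $r$ indices, give the arc the cost $W_e(i+r)-W_e(r)$. The first $\nu_0(z)$ arcs have $r=0$, and we call them *full*.

Finally let $H'=H+kD$ and $\kappa_t=2H'(k+t)$. For each $1\le t\le k$ and $y\in Y_t$, add two arcs:

- an entry arc from the source to $y$, of cost $(\kappa_t+y_t)i^2$;
- an exit arc from $y+\Lambda u$ to the sink, of cost $(\kappa_t-y_t)i^2$.

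They complete both the $T_t$-route and the $O_t$-route from $y$. The number of users is $|Y_1|+\dots+|Y_k|$.

*The run.* We claim that the heuristic can choose all $T_1$-routes, then all $T_2$-routes, and so on. In stage $t$, give the source potential $-\kappa_t$, each point $z$ potential $z_t$, and the sink potential $\Lambda u_t+\kappa_t$. We check that at the start of the stage every arc has incremental cost at least its increase in potential.

- On a cost-free arc the potential does not increase, because $v(S)\ge u$.
- Suppose that $e$ occurs $n$ times in $T_1,\dots,T_{t-1}$. An $e$-arc with shift $r$ has load $\max(n-r,0)$. Its incremental cost is $c(e,\max(n,r)+1)\ge v_t(e)$. Equality holds if the arc is used in this stage, since then $n\ge r$.
- An entry or exit arc has potential increase at most $\kappa_t+H'$. Those of stage $t$ cost exactly their potential increase. Those of later stages cost at least $\kappa_t+H'$. Those of earlier stages have been used once, so they cost at least $3(\kappa_1-H')\ge\kappa_k+H'$.

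The $T_t$-routes meet all these bounds with equality, and they share no arc of positive cost. They are simple paths, since coordinate $t$ increases on every move and is unchanged on their cost-free arcs. Incremental costs never decrease. So each of these routes is a shortest path when its turn comes.

*Costs.* For each $e$ there are $\Lambda|Y_0|$ full $e$-arcs, and each ends with the load that $e$ has in the original run. The new run thus costs at least $\Lambda|Y_0|\,\rho\,\mathrm{OPT}$.

The $O_t$-routes, over all $t$, put load at most $o_e$ on each $e$-arc. After any cycles are deleted, they form a solution of cost at most
$$\Lambda|Y_0|\,\mathrm{OPT}+\Lambda\bigl(|Y_{k+1}|-|Y_0|\bigr)\sum_eW_e(2k)+K.$$
Here $K$ is the cost of the entry and exit arcs, which does not depend on $\Lambda$. Let $\Lambda\to\infty$, and then let $H\to\infty$, so that $|Y_{k+1}|/|Y_0|\to1$. □

For integer $p\ge2$, the instances of Theorem 2 can be scaled to have integer costs. Every shift of $i^p$ is then a cost of degree $p$, so Theorem 4 stays within that class.

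To pass to directed spanning trees rooted at the source, add cost-free arcs from the sink to all other vertices except the source. Every such tree contains a source–sink path, and every such path extends to a tree at no cost.

**COROLLARY 2.** *For every integer $p\ge2$ and costs of degree $p$, the ratio is exactly $\rho_p$ for source–sink paths in digraphs, and also for directed spanning trees with a given root.*

## 4. OTHER PENALTY FUNCTIONS

### 4.1 When the Ratio Is Bounded

Let $f$ be a weakly convex function on the nonnegative integers with $f(0)=0<f(1)$, and consider costs $W_e(i)=w(e)f(i)$ with $w(e)\ge0$.

Our examples use a *thick triangle*. In this graph one vertex is joined to each of two others by an edge of weight 1, and those two are joined by parallel edges. Every spanning tree uses at least one of the two unit edges.

**THEOREM 5.** *If $f(2i)\le Kf(i)$ for all $i$, then the ratio is at most $e^K-1$ for every family of strategies. If no such $K$ exists, then the ratio is unbounded already for spanning trees of three-vertex multigraphs.*

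PROOF. Suppose that $K$ exists. For $o\ge1$ and $z=\max(x,o)$, convexity gives
$$o\bigl(f(x+1)-f(x)\bigr)\le z\bigl(f(z+1)-f(z)\bigr)\le f(2z)\le K\bigl(f(o)+f(x)\bigr).$$
Lemma 1 applies with $\psi(y)=K(1+y)$ and gives the stated bound.

Conversely, suppose that the ratio on thick triangles is at most $R$. Let $k=8s$, and take $k$ parallel edges whose first use costs $\beta=f(4s)/(2s)$. By convexity $f(2s)-f(2s-1)<\beta$, so the first $2s$ trees use both unit edges. These two edges end with total load at least $10s$, and hence cost at least $2f(5s)$.

Another solution uses each parallel edge once and each unit edge $4s$ times, at cost $6f(4s)$. Thus $f(5s)\le3Rf(4s)$ for all $s\ge1$. Since $5\lfloor i/4\rfloor\ge1.1\,i$ for $i\ge25$, eight applications give $f(2i)\le(3R)^8f(i)$ for those $i$. The finitely many remaining values only affect the constant. □

### 4.2 Penalty Functions $\Gamma$ and $\Phi$ for Large $k$

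Werneck and Setubal observed that, on a fixed graph, the quality tends to 1 for $\Gamma$ but sometimes levels off above 1 for $\Phi$. The latter gives
$$W_e(i)=w(e)\,i\,a\bigl((i-1)/k\bigr),$$
where $a$ interpolates linearly between $(0,1)$, $(1/3,3)$, $(2/3,10)$, $(9/10,70)$ and $(1,500)$.

Both behaviors can be proved. Part (a) below is a weighted counterpart of the Frank–Wolfe analysis of tree packing by Harb et al. [2023].

**THEOREM 6.** *(a) Let $W_e(i)=w(e)i^p$, let $\mu>0$ be the minimum weight of a strategy, and put $\eta=w(E)/(k\mu)$. Every run has quality at most $(1+p\eta\ln(1+\rho_p/\eta))^p$. For a fixed weighted family and fixed $p$, this is $1+O(\log k/k)$.*

*(b) There is a fixed weighted multigraph on which, with penalty function $\Phi$, every run has quality greater than $2.9$ whenever $k$ is a sufficiently large multiple of 150.*

PROOF. (a) Put $\|x\|=(\sum_ew(e)x_e^p)^{1/p}$. Hölder's inequality gives $k\mu\le\|o\|\,\|\mathbf 1\|^{p-1}$, that is, $\|\mathbf 1\|\le\eta\|o\|$. Since $(x+1)^p-x^p\le p(x+1)^{p-1}$, it also gives
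$$\sum_eo_e\,c(e,x_e+1)\le p\,\|o\|\,\|x+\mathbf 1\|^{p-1}\le p\,\|o\|\bigl(\|x\|+\eta\|o\|\bigr)^{p-1}.$$
So Lemma 1 applies with $\psi(y)=p(y^{1/p}+\eta)^{p-1}$. If the quality is $g^p$, then
$$1\ge\int_0^g\Bigl(\frac z{z+\eta}\Bigr)^{p-1}dz\ge\int_0^g\Bigl(1-\frac{p\eta}{z+\eta}\Bigr)dz=g-p\eta\ln\Bigl(1+\frac g\eta\Bigr).$$
By Theorem 1 we have $g\le\rho_p$, and the bound follows.

(b) Take a thick triangle with 100 parallel edges of weight 24. For $i\le2k/3$, the $i$-th use of a unit edge costs less than $10+\frac23\cdot21=24$. So the first $2k/3$ trees use both unit edges, and their final loads sum to at least $5k/3$. By convexity the run costs at least $(\frac53a(\frac56)-o(1))k$, which exceeds $88k$ for large $k$.

Another solution uses each pair of sides of the triangle $k/3$ times and spreads the load evenly over the parallel edges. It costs at most
$$\Bigl(\frac43\cdot10+\frac23\cdot24\cdot a\bigl(\tfrac1{150}\bigr)\Bigr)k<30k.\qquad\square$$

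## 5. FINAL REMARKS

For identical users and costs of degree $p$, equation (1) gives the exact ratio of the greedy heuristic. Symmetry improves this ratio substantially, although for quadratic costs it leaves the price of anarchy unchanged. Restricting the strategies to the bases of a matroid brings no further improvement.

Our instances for polynomial costs are very large and have widely spread weights. They therefore do not conflict with the near-optimal qualities seen in experiments.

The main question left open is the exact ratio for undirected spanning trees with $\Gamma$, which we have only confined to the interval $(2.516,\,2.578)$. Our matroid instance uses a weight ratio close to $3$ in the first phase and close to $5/3$ in the second. An edge with one receiving end cannot do both in our construction, and we suspect that the true value for graphs is below $\rho_2$.

It would also be interesting to determine the ratio for each fixed $k$, and for selfish users who minimize their own cost rather than the increase in total cost.
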